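# Wasserstein Robustness and Random Utility: Sharp Limits for Absolute Ground Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Kleywegt interpreted logit and related choice models as the behavior of a distributionally robust consumer, using transport costs that are not distances. We study how far this interpretation extends to Wasserstein balls whose ground norm on $\mathbb R^d$ is absolute and gives each coordinate vector length one. Suppose the robust choice probabilities are within total variation $\varepsilon$ of some additive random utility model, for almost all mean utilities. Let $\Lambda(d,\varepsilon)$ be the largest factor by which the norm can then exceed the maximum norm. We prove that $\Lambda(d,0)=2$. As $\varepsilon\to0$, the answer is governed by $\rho=\log d/\log\log(1/\varepsilon)$. It is asymptotic to $\rho$ if $\rho\to\infty$, and tends to $2+\lfloor\lim\rho\rfloor$ if $\rho$ has a non-integer limit. For an integer $k\ge1$ and fixed $\varepsilon\in(\frac{k-1}{k},\frac{k}{k+1})$, it has order exactly $(\log d)^k$. In particular, for any fixed $\ell_r$ norm with $r<\infty$, the worst-case distance to the nearest additive random utility model tends to one as $d\to\infty$.

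*Key words:* Wasserstein distance; regularization; choice model; random utility; lower bounds

## 1. Introduction

A discrete choice model predicts which of $d$ products a consumer buys, given the vector $z\in\mathbb R^d$ of mean utilities. In an additive random utility model, she buys the product that maximizes $z_i-R_i$, where the law of the noise $R$ does not depend on $z$. Multinomial logit, nested logit and generalized extreme value (GEV) models all have this form.

Gao et al. (2017, Section 4) offered another account of these models. Their consumer distrusts the nominal distribution $P$ of the utilities and randomizes in order to hedge. They penalize departures from $P$ by an optimal transport cost, and recover the logit, nested logit and GEV formulas from suitable costs. Those costs are not distances. For example, the cost $\sum_i\exp(u_i)$ used for logit is neither symmetric nor zero at the origin.

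It is natural to ask for the same conclusion from the Wasserstein balls on which the rest of their theory is built. This leads to the problem

$$\max_{\beta\in\Delta}\ \inf_{Q:\ \mathcal W_p(Q,P)\le\alpha}\ \mathbb E_{\zeta\sim Q}[\beta^\top\zeta],\tag{Robust-Choice}$$

where $\Delta$ is the probability simplex, $P$ has mean $z$, and $\mathcal W_p$ is the Wasserstein distance of a ground norm $\|\cdot\|$. We keep their standing assumption that the cost of a deviation depends only on the absolute values of its coordinates. We also normalize $\|e_i\|=1$ for all $i$. Then

$$\|u\|_\infty\le\|u\|\le\|\mathbf 1\|\cdot\|u\|_\infty ,$$

and we call $\|\mathbf 1\|$ the *distortion* of the norm. For the Euclidean norm it equals $\sqrt d$.

We determine how large the distortion can be if the solution of (Robust-Choice) stays within total variation $\varepsilon$ of an additive random utility model. The noise may have any joint distribution. Our contributions are as follows.

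1. **A dimension-free limit for exact agreement.** If $\varepsilon=0$, the distortion is at most $2$, and this is attained for every $d\ge2$ (Theorem 1).

2. **A doubly logarithmic law for vanishing error.** As $\varepsilon\to0$, the largest distortion is $(1+o(1))\log d/\log\log(1/\varepsilon)$ whenever this ratio diverges. For $\varepsilon=\exp(-d^\gamma)$ with $\gamma>0$ and $1/\gamma$ not an integer, it converges to the integer $2+\lfloor1/\gamma\rfloor$ (Theorem 2).

3. **A sequence of thresholds for fixed error.** The largest distortion has order $\log d$ for $0<\varepsilon<1/2$, order $(\log d)^2$ for $1/2<\varepsilon<2/3$, and so on (Theorem 3). Hence for large $d$, the Euclidean model and any additive random utility model make almost disjoint predictions at some $z$.

For exact agreement, we also prove a dimension-free bound when the ball is replaced by a $\mathcal W_p^p$ penalty with $1<p<\infty$.

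### 1.1. Related Work

*On robustness and regularized choice.* The reduction of (Robust-Choice) to a dual-norm penalty is known; see Pflug et al. (2012), Esfahani and Kuhn (2018) and Gao et al. (2017). Fudenberg et al. (2015) relate regularized choice to ambiguity aversion. For $\ell_r$ norms, the resulting regularizers are the norm entropies of Blondel et al. (2020).

*On which regularizers give random utility models.* Choice probabilities under random utility form the gradient of the expected maximum, and the Williams–Daly–Zachary theorem characterizes them by the signs of mixed derivatives (McFadden 1981). Hofbauer and Sandholm (2002) show that smooth random utility models with full support are regularized models, and that the converse fails for the logarithmic barrier when $d\ge4$. Feng et al. (2017) show that the inclusion is strict for $d\ge3$. Further obstructions are known for linear demand (Jaffe and Weyl 2010) and for Tsallis entropies of index below one (Kim and Tewari 2019). The recent preprint arXiv:2612.17151 proves that 1.5-entmax, which corresponds to a cubic transport penalty, has an additive noise representation for four alternatives but not for five.

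These obstructions concern exact representation of particular models. We know of no earlier bound that covers all absolute norms, for either exact or approximate representation. Our proofs use the gradient identity but no higher derivatives.

Section 2 sets up the problem. Section 3 treats zero and vanishing error, and Section 4 treats fixed error. Section 5 considers the penalized formulation, and Section 6 concludes. An anti-concentration lemma is proved in the Appendix.

## 2. Preliminary

**Notation.** Throughout, $d\ge2$. The symbols $\vee$ (maximum), $\wedge$ (minimum), $|\cdot|$, $(\cdot)_+$ and $\le$ act coordinatewise. A scalar $t$ in a vector expression stands for $t\mathbf 1$. We write $\|\cdot\|_*$ for the dual norm and $\mathrm{TV}(\beta,\pi)=\frac12\|\beta-\pi\|_1$. The distance $\mathcal W_p(Q,P)$ is the infimum of the $L^p$ norm of $\|\zeta-\zeta'\|$ over couplings of $\zeta\sim Q$ and $\zeta'\sim P$.

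**Definition 1 (Admissible norm).** A norm is *absolute* if $\|u\|=\|\,|u|\,\|$ for all $u$. It is *admissible* if, in addition, $\|e_i\|=1$ for all $i$.

An absolute norm is monotone. Indeed, if $|u|\le|v|$, then $u$ is a convex combination of sign changes of $v$, so $\|u\|\le\|v\|$.

**Lemma 1.** *For an absolute norm, $\alpha>0$ and $p\in[1,\infty]$, the objective of (Robust-Choice) equals $\beta^\top z-\alpha\|\beta\|_*$. The optimal value is*

$$w(z)=\min\{t:\ \|(z-t)_+\|\le\alpha\}.\tag{1}$$

*The function $w$ is convex and nondecreasing, with $w(z+t)=w(z)+t$ and $\|(z-w(z))_+\|=\alpha$. Moreover,*

$$w(z\vee t)\le w(z)\vee t,\qquad w(0)=-\alpha/\|\mathbf 1\|.\tag{2}$$

*For almost every $z$, the maximizer is unique and equals $\beta(z):=\nabla w(z)$.*

*Proof of Lemma 1.* By Jensen's inequality, a feasible $Q$ has mean $z-u$ with $\|u\|\le\alpha$. Translates of $P$ attain every such mean, which gives the objective. By the minimax theorem, $w(z)=\min_{\|u\|\le\alpha}\max_i(z_i-u_i)$. Monotonicity of the norm turns this into (1). For (2), note that $(z\vee t-s)_+=(z-s)_+$ when $s\ge t$. The other properties of $w$ are immediate from these formulas. Finally, every maximizer is a subgradient of $w$, and $w$ is differentiable almost everywhere. □

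For a random vector $R$ in $\mathbb R^d$, put

$$M(z):=\max_i\,(z_i-R_i).$$

By Fubini's theorem, for almost every $z$ the maximizing index is almost surely unique. We denote its law by $\pi(z)$.

**Definition 2 (Consistency).** An absolute norm is *$\varepsilon$-consistent* if there is a random vector $R$ such that $\mathrm{TV}(\beta(z),\pi(z))\le\varepsilon$ for almost every $z\in\mathbb R^d$. We set

$$\Lambda(d,\varepsilon):=\sup\{\|\mathbf 1\|:\ \|\cdot\|\text{ is admissible and $\varepsilon$-consistent on }\mathbb R^d\}.$$

Scaling $\alpha$, $z$ and $R$ together changes neither choice model, so consistency does not depend on $\alpha$ or $p$. Adding the same random number to every $R_i$ leaves $\pi$ unchanged. In proving upper bounds we may therefore assume

$$\alpha=\|\mathbf 1\|,\qquad \min_iR_i=0.\tag{3}$$

Then $w(t\mathbf 1)=t-1$ and $M(t\mathbf 1)=t$, and $M(z)$ lies between $\min_iz_i$ and $\max_iz_i$. We will often use the identity $M(z\vee z')=M(z)\vee M(z')$.

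**Lemma 2.** *Suppose an absolute norm is $\varepsilon$-consistent with noise $R$, and (3) holds.*

*(a) If $0\le z-z'\le s$, then $\big|w(z)-w(z')-\mathbb E[M(z)-M(z')]\big|\le\varepsilon s$.*

*(b) For every $z$, $\ \mathbb P\{M(z)<w(z)\}\le\varepsilon$.*

*Proof of Lemma 2.* The function $w-\mathbb EM$ is Lipschitz, with gradient $\beta-\pi$ almost everywhere. For $v\in[0,s]^d$ we have $|(\beta-\pi)^\top v|\le s\,\mathrm{TV}(\beta,\pi)$. Integration proves (a) for almost every translate of the segment $[z',z]$, and continuity gives it for the segment itself.

For (b), let $t=w(z)$ and $s>0$. By (2), both $z\vee t$ and $z\vee(t-s)$ have value $t$. Hence (a) gives

$$s\,\mathbb P\{M(z)\le t-s\}\le\mathbb E\big[M(z)\vee t-M(z)\vee(t-s)\big]\le\varepsilon s .$$

Divide by $s$ and let $s\downarrow0$. □

Our examples go in the other direction and build a norm from the noise. For a bounded random vector $R\ge0$, define

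$$G(x):=\mathbb E[M(x)_+].$$

This function is convex and nondecreasing, with $G(0)=0$. For $c>0$, the set $\{u:G(|u|)\le c\}$ is compact, convex, invariant under sign changes, and a neighborhood of the origin. It is therefore a ball of an absolute norm.

**Lemma 3.** *Let $R$, $G$ and $c$ be as above. Consider an absolute norm and a radius such that $\|u\|\le\alpha$ implies $G(|u|)\le c$. For almost every $z$, if $x=(z-w(z))_+$ satisfies $G(x)=c$, then*

$$\pi(z)\ge\mathbb P\{M(x)>0\}\cdot\beta(z).$$

*Proof of Lemma 3.* Take $z$ for which $\beta(z)$ is the unique maximizer and the index $\iota$ maximizing $z_i-R_i$ is almost surely unique. Put $t=w(z)$ and $B=\{M(x)>0\}$. Since $R\ge0$, we have $M(x)_+=(M(z)-t)_+$. Thus, whenever $\|u\|\le\alpha$,

$$\mathbb E[(u_\iota-R_\iota)1_B]\le G(|u|)\le c=\mathbb E[(z_\iota-t-R_\iota)1_B].$$

Since $c>0$, the event $B$ has positive probability. Let $\beta$ be the law of $\iota$ given $B$. The display says that $\beta^\top u\le\beta^\top z-t$. Maximizing over $u$ gives $\beta^\top z-\alpha\|\beta\|_*\ge w(z)$, so $\beta=\beta(z)$. Finally, $\pi(z)$ is the unconditional law of $\iota$. □

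We will combine Lemma 3 with two simple facts.

- If $\pi\ge\theta\beta$, then $\mathrm{TV}(\beta,\pi)\le1-\theta$.
- A permutation-invariant ball $K$ of an absolute norm is also a ball of an admissible norm, whose distortion is

$$\max\{s:se_1\in K\}\,\big/\,\max\{s:s\mathbf 1\in K\}.\tag{4}$$

**Remark 1.** By (2), $\beta_i(z)=0$ whenever $z_i<w(z)$. So no absolute norm reproduces logit exactly. On the other hand, every model with bounded noise is reproduced exactly by some absolute norm. To see this, shift $R$ to be nonnegative and use the ball $\{G(|u|)\le c\}$, with $c$ larger than every possible $R_i$. Then $G(x)=c$ forces $M(x)>0$, and Lemma 3 applies. By truncating the noise, every additive random utility model can be approximated arbitrarily well. The question is which norms can do this.

## 3. Exact and Asymptotic Consistency

**Theorem 1 (Exact consistency).** *For every $d\ge2$, $\ \Lambda(d,0)=2$.*

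**Theorem 2 (Vanishing error).** *Let $d_n\ge2$ and $0<\varepsilon_n\to0$, and put $\rho_n=\log d_n/\log\log(1/\varepsilon_n)$.*

*(i) If $\rho_n\to\infty$, then $\Lambda(d_n,\varepsilon_n)/\rho_n\to1$.*

*(ii) If $\rho_n\to\rho<\infty$ and $\rho$ is not a positive integer, then $\Lambda(d_n,\varepsilon_n)\to2+\lfloor\rho\rfloor$.*

**Remark 2.** An error of $1/d$ thus permits distortion $(1+o(1))\log d/\log\log d$. An error of $\exp(-d^\gamma)$ permits limiting distortion $2$ for $\gamma>1$, then $3$ for $1/2<\gamma<1$, then $4$ for $1/3<\gamma<1/2$, and so on.

Both theorems rest on the next two propositions. The first shows that merging up to about $\log(1/\varepsilon)$ utility vectors raises the robust value by little more than one unit.

**Proposition 1 (Upper bound for small error).** *Let $0<\delta\le1/10$, and let $j\ge2$ and $L\ge1$ be integers. If $\varepsilon\le\delta^{4j}$ and $d\le j^L$, then $\Lambda(d,\varepsilon)\le1+(1+7\delta)L$.*

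*Proof of Proposition 1.* Take an $\varepsilon$-consistent admissible norm and assume (3). We claim that for all $z^1,\dots,z^j\in\mathbb R^d$,

$$w(z^1\vee\dots\vee z^j)\le\max_iw(z^i)+1+7\delta.\tag{5}$$

By translation, assume $\max_iw(z^i)=0$. Put $X_i=M(z^i)_+$ and $T=j/\delta$.

Apply Lemma 2(a) to $z^i\vee0$ and $(z^i-T)\vee0$. By (2), the first has value at most $0$ and the second has value at least $-1$. Therefore

$$\mathbb E[X_i\wedge T]\le1+\varepsilon T\le1+\delta .\tag{6}$$

If $\sum_iX_i>T$, then $\sum_i(X_i\wedge T)\ge T$. By Markov's inequality, this has probability at most $\delta(1+\delta)\le2\delta$.

Round up by setting $Y_i=\delta(\lfloor X_i/\delta\rfloor+1)$. On the event $\sum_iX_i\le T$, the number of possible values of $Y$ is at most

$$\binom{\lfloor j/\delta^2\rfloor+j}{j}\le\big(e(1+\delta^{-2})\big)^j\le\delta^{-3j}.$$

Call $y\in\mathbb R^j$ *heavy* if $\mathbb P\{Y=y\}>\varepsilon$. Let $E$ be the event that $\sum_iX_i\le T$ and $Y$ is heavy. Then

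$$\mathbb P(E)\ge1-2\delta-\varepsilon\delta^{-3j}\ge1-3\delta.$$

For $y\in\mathbb R^j$, let $z(y)=\bigvee_i(z^i-y_i)$. On $\{Y=y\}$ we have $M(z(y))=\max_i(M(z^i)-y_i)<0$. By Lemma 2(b), every heavy $y$ must therefore satisfy $w(z(y))<0$.

The map $y\mapsto w(z(y))$ is convex, because $w$ is convex and nondecreasing. Jensen's inequality gives $w(z(\bar y))\le0$ for $\bar y=\mathbb E[Y\mid E]$. By (6),

$$\bar y_i\le\delta+\frac{1+\delta}{1-3\delta}\le1+7\delta .$$

Since $\bigvee_iz^i\le z(\bar y)+\max_i\bar y_i$, this proves (5).

Each of the vectors $\alpha e_1,\dots,\alpha e_d$ has value at most $0$. Merge them along a $j$-ary tree of depth $L$, applying (5) at each node. We obtain $\alpha-1=w(\alpha\mathbf 1)\le(1+7\delta)L$, and $\alpha=\|\mathbf 1\|$. □

The matching construction uses a familiar fact from extreme value theory: a maximum of independent variables with geometric tails has a doubly exponential lower tail.

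**Proposition 2 (Lower bound for small error).** *Let $0<\delta\le1/10$, $0<\varepsilon\le1/e$ and $J=\log(1/\varepsilon)$, and let $L\ge1$ be an integer. If $d\ge\delta^{-2}(J/\delta)^{L-1}$, then $\Lambda(d,\varepsilon)\ge(1-3\delta)(L+1)$.*

*Proof of Proposition 2.* Let $R_1,\dots,R_d$ be independent, with values in $\{0,\dots,L\}$ and

$$\mathbb P\{R_i\le m\}=q_m:=\delta(\delta/J)^{L-1-m},\qquad m=0,\dots,L-1 .$$

Put $c=1+2\delta$, and let the ball $\{\|u\|\le\alpha\}$ be $K=\{u:G(|u|)\le c\}$. By Lemma 3, $\varepsilon$-consistency follows once we show

$$\mathbb P\{M(x)\le0\}\le\varepsilon\quad\text{whenever }x\ge0\text{ and }G(x)=c .$$

If some $x_i>L$, this probability is zero. Otherwise define $\Phi(m)=\sum_i\mathbb P\{R_i<x_i-m\}$ for integers $m\ge0$. Since every $x_i\le L$, we have $\Phi(m)\le(\delta/J)^m\Phi(0)$. If $\Phi(0)<J$, a union bound gives

$$G(x)\le\sum_{m\ge0}\mathbb P\{M(x)>m\}\le1+\sum_{m\ge1}\delta^m<c,$$

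a contradiction. Hence $\Phi(0)\ge J$, and independence gives $\mathbb P\{M(x)\le0\}\le e^{-\Phi(0)}\le\varepsilon$.

It remains to estimate (4). We have $G((L+1)e_1)=1+\sum_{m<L}q_m\le c$, so $(L+1)e_1\in K$. Also $dq_0\ge1/\delta$, so $G(s\mathbf 1)\ge s(1-e^{-dq_0})\ge s(1-\delta)$ for $s\ge0$. The distortion is thus at least $(L+1)(1-\delta)/(1+2\delta)\ge(1-3\delta)(L+1)$. □

*Proof of Theorem 1.* For the upper bound, use Proposition 1 with $j=d$ and $L=1$, and let $\delta\downarrow0$.

For the lower bound, take $\|u\|=|u_1|+\max_{i\ge2}|u_i|$ and $\alpha=1$. This norm has distortion $2$. With $m=\max_{i\ge2}z_i$, formula (1) gives

$$w(z)+1=\max\Big\{z_1,\ m,\ \frac{z_1+m+1}{2}\Big\}=\tfrac12\big((z_1+1)\vee m\big)+\tfrac12\big((z_1-1)\vee m\big).$$

The right side is $\mathbb EM(z)$ when $R=\pm e_1$ with equal probabilities. Taking gradients shows that $\beta=\pi$ almost everywhere. □

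*Proof of Theorem 2.* Fix $\delta\in(0,1/10]$. Put $J_n=\log(1/\varepsilon_n)$ and $j_n=\lfloor J_n/(4\log(1/\delta))\rfloor$. For large $n$, Proposition 1 gives

$$\Lambda(d_n,\varepsilon_n)\le1+(1+7\delta)\Big\lceil\frac{\log d_n}{\log j_n}\Big\rceil .$$

If $\lim\rho_n<1$, Theorem 1 supplies the lower bound $2$. Otherwise $d_n\to\infty$, and Proposition 2 gives

$$\Lambda(d_n,\varepsilon_n)\ge(1-3\delta)\Big(2+\Big\lfloor\frac{\log(\delta^2d_n)}{\log(J_n/\delta)}\Big\rfloor\Big).$$

Both fractions equal $(1+o(1))\rho_n$. Let $n\to\infty$, and then let $\delta\downarrow0$. □

**Remark 3 (Unequal weights).** The proof of (5) does not use $\|e_i\|=1$. For a general absolute norm, put $a_i=1/\|e_i\|$. Then $\|a\|$ is its distortion relative to the weighted maximum norm $\max_i|u_i|/a_i$. Merging the vectors $\alpha a_ie_i$ gives $w(\alpha a)\le B:=(1+7\delta)L$. Hence

$$\alpha\|a\|\le\|(\alpha a-B)_+\|+B\|\mathbf 1\|\le\alpha(1+B).$$

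With this definition of distortion, Theorems 1 and 2 hold for all absolute norms.

## 4. Consistency up to a Fixed Error

**Theorem 3 (Fixed error).** *Let $k\ge1$ be an integer and $\frac{k-1}{k}<\varepsilon<\frac{k}{k+1}$. There are constants $c_\varepsilon,C_\varepsilon>0$ such that for all $d\ge2$,*

$$c_\varepsilon(\log d)^k\le\Lambda(d,\varepsilon)\le C_\varepsilon(\log d)^k .$$

**Remark 4.** The exponent counts consumer types. In the construction below, one type imitates the robust consumer over utility scales spanning a factor of order $\log d$. A population with $k$ equally likely types covers a factor $(\log d)^k$, but only one type in $k$ is guaranteed to match at a given $z$. The upper bound shows that no other noise improves this order.

**Proposition 3 (Upper bound for fixed error).** *Let $k\ge1$ be an integer and $0<\eta<1$. Put $L=\lceil\log_2d\rceil$ and $\Gamma=24L/\eta^2$. If an admissible norm with $\|\mathbf 1\|\ge\Gamma^k$ is $\varepsilon$-consistent, then*

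$$\varepsilon\ge\frac{k}{k+1}-2\eta .$$

*Proof of Proposition 3.* Assume (3). We construct $k+1$ disjoint events, each of probability at least $1-\varepsilon-2\eta$. For $l=1,\dots,k+1$, set

$$D_l=\Gamma^{k+1-l},\qquad H_l=2D_l/\eta,\qquad h_l=\eta D_l/(4L).$$

Then $1\le D_l\le\alpha$, and for $l\le k$,

$$\sum_{m=l+1}^{k+1}(H_m+D_m)\le6D_{l+1}/\eta=h_l .\tag{7}$$

*Step 1: an increasing sequence of utility vectors.* Starting from $z^0=0$, we construct $z^1,\dots,z^{k+1}$. With $t_l=w(z^l)$ and $f_l=t_{l-1}+H_l$, they will satisfy

$$z^{l-1}\vee f_l\le z^l\le z^{l-1}\vee(f_l+D_l),\qquad 1\le l\le k+1,\tag{8}$$

$$\mathbb P\{t_l\le M(z^l)\le t_l+h_l\}\le\eta,\qquad 1\le l\le k.\tag{9}$$

Given $z^{l-1}$ with $l\le k$, let $v^i=z^{l-1}\vee(f_l\mathbf 1+D_le_i)$ for $i=1,\dots,d$. The vector $x=(z^{l-1}-t_{l-1})_+$ has norm $\alpha$, so its coordinates are at most $\alpha$. Consequently,

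$$(v^i-f_l)_+\le(x-D_l)_++D_le_i\le(1-D_l/\alpha)\,x+D_le_i .$$

The right side has norm at most $\alpha$, so $w(v^i)\le f_l$. On the other hand,

$$w\Big(\bigvee_iv^i\Big)\ge f_l+D_l-1\ge f_l+D_l/2.$$

Lemma 4 in Appendix A, with $B=D_l/2$ and $h=h_l$, now provides $z^l$ satisfying (8) and (9). At the last stage, take $z^{k+1}=z^k\vee f_{k+1}$. By (2) and (8),

$$f_l-1\le t_l\le f_l+D_l .\tag{10}$$

*Step 2: each stage often raises the maximum.* We show that the event

$$E_l=\{M(z^l)>M(z^{l-1}),\ M(z^l)\ge t_l\}$$

has probability at least $1-\varepsilon-\eta$.

The function $\psi(s)=w((z^{l-1}+s)\vee z^l)$ is convex, with $\psi(0)=t_l$. By (2), (8) and (10),

$$\psi(H_l)\le f_l+D_l\le t_l+2D_l=t_l+\eta H_l.$$

Thus $\psi(s)\le t_l+\eta s$ for $0<s\le H_l$. For such $s$, consider

$$y=z^l\vee(t_l-s),\qquad y'=z^{l-1}\vee(z^l-s)\vee(t_l-s).$$

We have $0\le y-y'\le s$ and $w(y)\ge t_l$. By (2),

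$$w(y')\le(\psi(s)-s)\vee(t_l-s)\le t_l-(1-\eta)s.$$

Lemma 2(a) yields $\mathbb E[M(y)-M(y')]\ge(1-\eta-\varepsilon)s$. The difference $M(y)-M(y')$ lies in $[0,s]$, and it is positive only if $M(z^l)>M(z^{l-1})\vee(t_l-s)$. This last event therefore has probability at least $1-\varepsilon-\eta$. Letting $s\downarrow0$ proves the claim.

*Step 3: disjointness.* Let $E_l'=E_l\cap\{M(z^l)>t_l+h_l\}$ for $l\le k$, and let $E'_{k+1}=E_{k+1}$. By (9), each of these events has probability at least $1-\varepsilon-2\eta$.

Suppose $m>l$ and $E_m$ occurs. By (8), $M(z^{m-1})<M(z^m)\le M(z^{m-1})\vee(f_m+D_m)$. Using (10) and (7), we get

$$M(z^l)\le M(z^{m-1})<f_m+D_m\le t_l+\sum_{i=l+1}^m(H_i+D_i)\le t_l+h_l .$$

So $E_l'$ does not occur. The events are disjoint, and hence $(k+1)(1-\varepsilon-2\eta)\le1$. □

**Proposition 4 (Lower bound for fixed error).** *Let $k\ge1$ be an integer, $0<\eta<1$ and $c=1+\log(1/\eta)$. For all sufficiently large $d$,*

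$$\Lambda\Big(d,\ 1-\frac{1-\eta}{k}\Big)\ge\Big(\frac{\log d}{4kc}\Big)^k .$$

*Proof of Proposition 4.* Put $\tau=(\log d)/(2k)$. For $l=1,\dots,k$, define

$$U_l=\Big(\frac{\tau}{2c}\Big)^{l-1},\qquad S_l=\tau U_l,\qquad q_l=\frac{e^{(2l-1)\tau}}{d}.$$

Let $A=S_k+cU_k$. Take $d$ so large that $\tau\ge2c$ and $Ae^{-\tau}\le1$.

The noise $R^l$ of type $l$ has independent coordinates in $[0,A]$, each with distribution function

$$F_l(s)=q_l\exp\big((s\wedge S_l)/U_l\big)\quad(0\le s<A),\qquad F_l(A)=1 .$$

Since $q_ke^\tau=1$, the last type satisfies $R^k\le S_k$. Let $M_l$, $G_l$ and $\pi^l$ correspond to $R^l$, and let the ball $\{\|u\|\le\alpha\}$ be

$$K=\{u:\ G_l(|u|)\le cU_l\ \text{ for }l=1,\dots,k\}.$$

*Consistency.* Let $x\ge0$ be a boundary point of $K$. Then $G_l(x)=cU_l$ for some $l$. Also $x\le A$, because $x_i-S_k\le G_k(x)\le cU_k$. We claim that

$$\mathbb P\{M_l(x)\le0\}\le\eta .\tag{11}$$

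Let $I=\{i:x_i>S_l\}$ and $\Phi=\sum_i\mathbb P\{R^l_i<x_i\}$. If $l=k$ and $I$ is nonempty, then $M_l(x)>0$ almost surely and (11) holds. So assume that $l<k$ or that $I$ is empty.

For $i\notin I$,

$$\mathbb E(x_i-R_i^l)_+=\int_0^{x_i}F_l(s)\,ds\le U_l\,\mathbb P\{R_i^l<x_i\}.$$

If $l<k$, then $|I|<1/q_{l+1}$. Otherwise, with probability at least $1-1/e$, some $i\in I$ would have $R_i^{l+1}=0$. That would give $G_{l+1}(x)>S_l/2=cU_{l+1}$, contrary to $x\in K$. It follows that

$$\sum_{i\in I}\mathbb E(x_i-R_i^l)_+\le|I|\,q_le^\tau A\le Ae^{-\tau}\le U_l .$$

The bound $U_l$ is trivial when $I$ is empty. Summing over all coordinates gives $cU_l=G_l(x)\le U_l\Phi+U_l$, so $\Phi\ge\log(1/\eta)$. By independence, $\mathbb P\{M_l(x)\le0\}\le e^{-\Phi}$, which proves (11).

By Lemma 3, for almost every $z$ some type satisfies $\pi^l(z)\ge(1-\eta)\beta(z)$. Now draw $l$ uniformly from $\{1,\dots,k\}$ and use the noise $R^l$. This is a single additive random utility model, and it satisfies $\pi(z)\ge\frac{1-\eta}{k}\beta(z)$ almost everywhere.

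*Distortion.* We have $G_k(S_ke_1)\le U_k$, and $G_l(S_ke_1)\le q_le^\tau A\le1$ for $l<k$. Hence $S_ke_1\in K$. Since $dq_1\ge1$, we also have $G_1(s\mathbf 1)\ge s/2$ for $s\ge0$, so $s\mathbf 1\in K$ implies $s\le2c$. By (4), the distortion is at least $S_k/(2c)=(\tau/(2c))^k$. □

*Proof of Theorem 3.* For the upper bound, apply Proposition 3 with $\eta=\frac13(\frac{k}{k+1}-\varepsilon)$. For the lower bound, apply Proposition 4 with $\eta=1-k(1-\varepsilon)$. The finitely many remaining dimensions are covered by $\Lambda(d,\varepsilon)\ge2$, after decreasing $c_\varepsilon$. □

**Example 1 ($\ell_r$ norms).** For fixed $1\le r<\infty$, the $\ell_r$ norm has distortion $d^{1/r}$. Apply Proposition 3 with $\eta=1/\log d$ and $k=\lfloor\log d/(r\log\Gamma)\rfloor$. As $d\to\infty$,

$$\inf_R\ \operatorname*{ess\,sup}_z\ \mathrm{TV}(\beta(z),\pi(z))\ \ge\ 1-(3r+o(1))\frac{\log\log d}{\log d}.$$

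This holds for every Wasserstein order and every radius. The infimum includes all logit, nested logit, GEV and probit models, and their mixtures.

## 5. The Penalized Formulation

Gao et al. (2017) state their choice model with a transport penalty in place of the constraint. With the cost $\|\cdot\|^p$, it reads

$$\max_{\beta\in\Delta}\ \inf_Q\ \big\{\mathbb E_Q[\beta^\top\zeta]+\gamma\,\mathcal W_p^p(Q,P)\big\},\qquad\gamma>0 .\tag{12}$$

Exact agreement with random utility again forces a dimension-free bound.

**Proposition 5 (Penalized problem).** *Let the norm be admissible, $1<p<\infty$ and $p_*=p/(p-1)$. If the maximizer of (12) equals $\pi(z)$ for some noise $R$ and almost every $z$, then $\|\mathbf 1\|\le p_*+1$.*

*Proof of Proposition 5.* Rescale utilities so that $\gamma=1/p$, and assume $\min_iR_i=0$. The argument of Lemma 1 shows that the optimal value is

$$v(z)=\min_t\big\{t+\|(z-t)_+\|^p/p\big\}.$$

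Equality of the gradients gives $v(z)=v(0)+\mathbb EM(z)$.

Let $t$ attain the minimum and put $x=(z-t)_+$. If $x\ne0$, then $(x-s)_+\le(1-s/\|x\|_\infty)x$ for small $s>0$. Comparing $t$ with $t+s$ and letting $s\downarrow0$ gives $\|x\|^p\le\|x\|_\infty\le\|x\|$. Thus $\|x\|\le1$. Moreover $v(z\vee t)=v(z)$, which forces $M(z)\ge t$ almost surely.

Now let $z$ belong to the support of $R$. Then $M(z)$ lies in any given neighborhood of $0$ with positive probability, so $t\le0$. Hence $0\le z\le x$ and $\|z\|\le1$. We conclude that $\|R\|\le1$ almost surely.

Write $\lambda=\|\mathbf 1\|$. Direct minimization gives $v(0)=-\lambda^{-p_*}/p_*$ and $v(2e_i)=2-1/p_*$. Since $M(2e_i)=2-R_i$, we obtain $\mathbb ER_i=(1-\lambda^{-p_*})/p_*$ for every $i$. The inequality $\|\mathbb ER\|\le1$ now gives $\lambda\le p_*+\lambda^{1-p_*}\le p_*+1$. □

## 6. Concluding Remarks

A Wasserstein ball with an admissible ground norm can explain additive random utility behavior only when the norm is close to the maximum norm. The permitted factor is $2$ for exact agreement, and it remains polylogarithmic in $d$ for every fixed error below one.

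We have not determined the behavior at the jump points, where $\rho$ in Theorem 2 is a positive integer or $\varepsilon$ in Theorem 3 equals $1/2,2/3,\dots$. We also leave open Theorem 3 for unequal weights, approximate agreement for the penalized problem (12), and norms that are not absolute.

## Appendix A: Auxiliary Results

The following lemma holds for every noise $R$, without any consistency assumption.

**Lemma 4.** *Let $B,h>0$ and $L=\lceil\log_2d\rceil$. Suppose $v^1,\dots,v^d\in\mathbb R^d$ satisfy $w(\bigvee_iv^i)\ge\max_iw(v^i)+B$. Then there is $z$ with $\bigwedge_iv^i\le z\le\bigvee_iv^i$ and*

$$\mathbb P\{w(z)\le M(z)\le w(z)+h\}\le2Lh/B .$$

*Proof of Lemma 4.* Merge the vectors along a binary tree of depth at most $L$. At some node, the two children $u,v$ satisfy

$$w(u\vee v)\ge\max\{w(u),w(v)\}+B/L.$$

Put $z_s=(u+s)\vee v$ and $\varphi(s)=w(z_s)$. The function $\varphi$ is convex, with slopes in $[0,1]$. It equals $w(v)$ for very negative $s$, and $w(u)+s$ for large $s$. Define the finite measure

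$$\mu(ds)=\min\{\varphi'(s),\,1-\varphi'(s)\}\,ds .$$

Choose $s_0$ such that $\varphi'\le1/2$ to its left and $\varphi'\ge1/2$ to its right. Then

$$\mu(\mathbb R)=\big[\varphi(s_0)-w(v)\big]+\big[\varphi(s_0)-s_0-w(u)\big].$$

Both brackets are nonnegative. The first is at least $B/L$ if $s_0\ge0$, and the second is at least $B/L$ if $s_0\le0$. Thus $\mu(\mathbb R)\ge B/L$.

Fix a realization of $R$. Since $M(z_s)=(M(u)+s)\vee M(v)$, the condition $\varphi(s)\le M(z_s)\le\varphi(s)+h$ implies

$$\varphi(s)\in[M(v)-h,\,M(v)]\quad\text{or}\quad\varphi(s)-s\in[M(u)-h,\,M(u)].$$

Each alternative defines a set of $\mu$-measure at most $h$, because $\mu\le\varphi'\,ds$ and $\mu\le(1-\varphi')\,ds$. By Fubini's theorem, there is an $s$ for which the condition has probability at most $2Lh/B$.

Take $z=z_s-s_+$. This translation leaves $M-w$ unchanged, and $u\wedge v\le z\le u\vee v$. □

## References

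Blondel M, Martins AFT, Niculae V (2020) Learning with Fenchel–Young losses. *Journal of Machine Learning Research* 21(35):1–69.

Esfahani PM, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* 171:115–166.

Feng G, Li X, Wang Z (2017) On the relation between several discrete choice models. *Operations Research* 65(6):1516–1525. Earlier version: arXiv:1503.01854.

Fudenberg D, Iijima R, Strzalecki T (2015) Stochastic choice and revealed perturbed utility. *Econometrica* 83(6):2371–2409.

Gao R, Chen X, Kleywegt AJ (2017) Distributional robustness and regularization in statistical learning. arXiv:1712.06050, 2017 version. Later revised as *Wasserstein distributionally robust optimization and variation regularization*.

Hofbauer J, Sandholm WH (2002) On the global convergence of stochastic fictitious play. *Econometrica* 70(6):2265–2294.

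Jaffe S, Weyl EG (2010) Linear demand systems are inconsistent with discrete choice. *The B.E. Journal of Theoretical Economics* 10(1).

Kim B, Tewari A (2019) On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *Advances in Neural Information Processing Systems* 32. arXiv:1902.00610.

McFadden D (1981) Econometric models of probabilistic choice. Manski CF, McFadden D, eds., *Structural Analysis of Discrete Data with Econometric Applications* (MIT Press).

Pflug GC, Pichler A, Wozabal D (2012) The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance* 36(2):410–417.

*When can entmax be sampled by additive score noise?* (2026) Preprint, arXiv:2612.17151.
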